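\documentclass[3p]{elsarticle}

\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{tikz}
\usetikzlibrary{arrows}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}
\title{No Algorithm is Strongly Polynomial for Finite-Horizon Discounted Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that value iteration is optimal, up to a constant factor, for stationary finite-horizon dynamic programming with sparse transitions. For every discount factor, an algorithm that uses exact arithmetic, comparisons, and random bits needs $\Omega(nH)$ operations to find an optimal first action in problems with $n$ states and horizon $H$. If it may also round numbers, and compute at no cost with the resulting integers, it still needs $\Omega(nH/\log(nH))$ operations. Both bounds are unconditional, and in the discounted case they hold for a class of problems that is solvable in polynomial time. For infinite-horizon problems with a general discount sequence, a strongly polynomial algorithm exists if and only if the one-step discount factors are eventually periodic.
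\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A Markov Decision Process (MDP) with $n$ states, $m$ actions, an infinite horizon, and a fixed discount factor $\beta<1$ can be solved with a number of arithmetic operations that is polynomial in $n$ and $m$. Ye \cite{ye} proved this for policy iteration; see Graur et al.\ \cite{gst} for faster algorithms. Feinberg and Huang \cite{fh} showed that value iteration has no such bound, and Feinberg et al.\ \cite{fhs} extended their example to modified policy iteration. The problem that value iteration solves exactly, however, is the one with a finite horizon $H$. For that problem it is the standard method, and it uses $O(nH)$ operations if there are $O(n)$ nonzero transition probabilities. It is natural to ask whether the finite-horizon problem also has a strongly polynomial algorithm, by which we mean one whose number of operations is polynomial in $n$, $m$, and $\log H$.

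If there are no choices, or no random transitions, repeated squaring is such an algorithm. Papadimitriou and Tsitsiklis \cite{pt} left the complexity of the general stationary problem open. Tseng \cite{tseng} gave an exact algorithm that, for fixed $\beta$ and under a stability assumption, is weakly polynomial with time proportional to $\log H$. His argument finds an optimal first action in polynomial time whenever the infinite-horizon problem has a unique optimal stationary policy. As for lower bounds, those of Chen and Wang \cite{cw} count queries to the data and so cannot exceed the size of the input. Balaji et al.\ \cite{balaji} proved that the unrestricted finite-horizon problem is EXPTIME-complete if $H$ is written in binary. That theorem does not apply to Tseng's polynomial-time case, and it gives no unconditional bound on the number of arithmetic operations.

This paper shows that no algorithm improves on the $O(nH)$ bound, even in Tseng's case and even with randomization (Theorem~\ref{thm:main}). The number of operations must therefore be exponential in $\log H$, already for five states. Some other problems are known to have no strongly polynomial algorithm, for example the greatest common divisor \cite{mst} and nonlinear resource allocation \cite{hochbaum}. The obstacle found here is not the cost of extracting or processing digits: the bound loses only a logarithmic factor if rounding takes unit time and all computations with the resulting integers are free. We also determine how far Ye's theorem extends to other forms of discounting. It holds if the discounting is eventually geometric up to a periodic factor, and for every other positive summable discount sequence no bound in terms of $n$ and $m$ exists (Theorem~\ref{thm:general}). In particular, the weighted discounted criterion of Feinberg and Shwartz \cite{fs} gives an infinite-horizon problem that is polynomial but not strongly polynomial.

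The example makes value iteration run copies of the tent map. Dong et al.\ \cite{dong} used expanding maps as the dynamics of MDPs with continuous states, in order to obtain value functions with many linear pieces. Here the state space is finite, and the map acts on differences of values; Balaji et al.\ \cite{balaji} also simulate subtraction inside value iteration. The analysis uses computation trees \cite{benor} and three ideas from algebraic complexity. A decision procedure must compute a multiple of the equation of each boundary that it recognizes \cite{bkl}. Polynomials with small coefficients and their multiples can be shown to be hard by counting \cite{bh}, \cite[Chapter~9]{bcs}. A multiple root can be made simple by a perturbation due to B\"urgisser \cite{burgisser}. The versions needed are proved below.

\section{Example}
\label{sec:example}

Fix $\beta\in(0,1]$ and natural numbers $k$ and $N$, and let $H=N+1$. The state space $\X$ consists of an initial state $s$, an absorbing state $o$, and the states $(i,1)$, $(i,2)$, $(i,3)$ for $i=1,\dots,k$. The action set is $\A(x)=\{1,2\}$ at $s$ and at each $(i,1)$, and $\A(x)=\{1\}$ elsewhere. With $a\in\{1,2\}$ and a parameter $\theta\in(0,1)$, the nonzero transition probabilities are
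\begin{gather*}
p((i,a)\,|\,s,a)=\tfrac1k,\qquad
p((i,a)\,|\,(i,1),a)=p(o\,|\,(i,1),a)=\tfrac12,\qquad p(o\,|\,o,1)=1,\\
p((i,1)\,|\,(i,2),1)=p((i,2)\,|\,(i,2),1)=\tfrac14,\qquad p((i,3)\,|\,(i,2),1)=\tfrac12,\\
p((i,3)\,|\,(i,3),1)=\tfrac\theta4,\qquad p(o\,|\,(i,3),1)=1-\tfrac\theta4.
\end{gather*}
There are $3k+2$ states and $11k+1$ nonzero transition probabilities; see Figure~\ref{fig:k1}.

\begin{figure}[h]
\centering
\begin{tikzpicture}[->,>=stealth',auto,font=\small,st/.style={circle,draw,minimum size=10mm,inner sep=1pt}]
\node[st] (s) at (0,0) {$s$};
\node[st] (a) at (3,1.3) {$(1,1)$};
\node[st] (b) at (3,-1.3) {$(1,2)$};
\node[st] (c) at (7,-1.3) {$(1,3)$};
\node[st] (o) at (7,1.3) {$o$};
\path (s) edge node {$1$} (a)
      (s) edge[dashed] node[swap] {$1$} (b)
      (a) edge[loop above] node {$1/2$} (a)
      (a) edge[bend left=12] node {$1/2$} (o)
      (a) edge[dashed,bend right=12] node[swap] {$1/2$} (o)
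      (a) edge[dashed,bend left=15] node {$1/2$} (b)
      (b) edge[bend left=15] node {$1/4$} (a)
      (b) edge[loop below] node {$1/4$} (b)
      (b) edge node {$1/2$} (c)
      (c) edge[loop below] node {$\theta/4$} (c)
      (c) edge node[swap] {$1-\theta/4$} (o)
      (o) edge[loop above] node {$1$} (o);
\end{tikzpicture}
\caption{Transition probabilities for $k=1$. Arcs of action 2 are dashed.}
\label{fig:k1}
\end{figure}

The rewards depend on real parameters $\xi_1,\dots,\xi_k$, $u_1,\dots,u_k$, and $y$, and on a small constant $\eta>0$ that is chosen in Lemma~\ref{lem:example}. Let $\kappa=(\beta/k)(\beta/4)^N$, and set
\[
h(i,1)=\xi_i,\qquad h(i,3)=u_i/2,\qquad \tilde r((i,1),2)=-\beta\eta/2,\qquad \tilde r(s,2)=\kappa y,
\]
with $h$ and $\tilde r$ equal to zero elsewhere. The one-step rewards are
\begin{equation}\label{eq:rewards}
r(x,a)=\tilde r(x,a)-h(x)+\beta\sum_{x'\in\X}p(x'|x,a)h(x').
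\end{equation}
Write $w=(\xi_1,\dots,\xi_k,u_1,\dots,u_k,\theta)$. The \emph{data} of the MDP, meaning its rewards and nonzero transition probabilities, are polynomials in $(w,y)$. Each has degree at most one in $y$ and involves at most one of the $u_i$. All of them can be computed with $O(k)$ additions, subtractions, and multiplications.

\subsection{Finite-horizon criterion}
\label{sec:criterion}

The objective is to maximize $\E\sum_{t=0}^{H-1}\beta^t r(x_t,a_t)$ over policies that may depend on time. Value iteration computes the maximum $V_H$ from $V_0\equiv0$ by
\begin{equation}\label{eq:vi}
V_{j+1}(x)=\max_{a\in\A(x)}\Big\{r(x,a)+\beta\sum_{x'\in\X}p(x'|x,a)V_j(x')\Big\};
\end{equation}
see \cite[Chapter~4]{puterman}. An \emph{optimal first action} is an action that attains this maximum for $j=H-1$ at a given initial state. We ask an algorithm for such an action only, so in the example its output is a single bit.

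For $\beta<1$, let $v$ be the infinite-horizon value function. The \emph{deficiency} of action $a$ at state $x$ is $v(x)-r(x,a)-\beta\sum_{x'}p(x'|x,a)v(x')\ge0$. Call the MDP \emph{regular} if each state has exactly one action of deficiency zero, that is, if the optimal stationary policy is unique.

Suppose that $\beta<1$ is a fixed rational number and that the data are rational with total length $B$. By Cramer's rule, each positive deficiency is at least $2^{-\mathrm{poly}(B)}$. Also $|V_j(x)-v(x)|\le\beta^j\max|r|/(1-\beta)$. In a regular MDP the maximizers in \eqref{eq:vi} therefore stop changing after $\mathrm{poly}(B)$ iterations, and an optimal first action can be found in polynomial time for every $H$. This is Tseng's argument \cite{tseng}.

\subsection{Value iterations for the example}
\label{sec:iterations}

By \eqref{eq:rewards}, the functions $U_j=V_j+h$ satisfy \eqref{eq:vi} with $\tilde r$ in place of $r$, with the same maximizers, and with $U_0=h$. In the same way, for $\beta<1$ the function $v+h$ is the infinite-horizon value for the rewards $\tilde r$, which is zero outside $s$. So action 2 at $(i,1)$ has deficiency $\beta\eta/2$, and the deficiencies of the two actions at $s$ differ by $\kappa y$. Hence the example is regular if $\beta<1$ and $y\ne0$.

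The next lemma shows that the boundary between the two first actions has at least $2^{kN}$ pieces. A \emph{sign array} is a family $\varepsilon$ of numbers $\varepsilon_{ij}\in\{-1,1\}$, where $1\le i\le k$ and $0\le j<N$. We always set $\varepsilon_{iN}=1$.

\begin{lemma}\label{lem:example}
There is a rational $\eta>0$ such that, for every sign array $\varepsilon$, there are a nonempty open box $W_\varepsilon$ of parameters $w$ and a constant $C_\varepsilon$ with the following properties. The polynomial
\begin{equation}\label{eq:g}
g_\varepsilon(w)=C_\varepsilon+\sum_{i=1}^k\Big(\varepsilon_{i0}\,\xi_i-u_i\sum_{j=0}^{N-1}\varepsilon_{i,j+1}\,\theta^j\Big)
\end{equation}
has no zero in $W_\varepsilon$. For $w\in W_\varepsilon$, the unique optimal first action at $s$ is $1$ if $y<g_\varepsilon(w)$, and is $2$ if $y>g_\varepsilon(w)$.
\end{lemma}

\begin{proof}
We have $U_j(o)=0$, $U_j(i,3)=(\beta\theta/4)^ju_i/2$, and
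\begin{align*}
U_{j+1}(i,1)&=\tfrac\beta2\max\{U_j(i,1),\,U_j(i,2)-\eta\},\\
U_{j+1}(i,2)&=\tfrac\beta4\big(U_j(i,1)+U_j(i,2)\big)+\tfrac\beta2U_j(i,3).
\end{align*}
Let $X_{ij}=(4/\beta)^j\big(U_j(i,1)-U_j(i,2)\big)$ and $\eta_j=(4/\beta)^j\eta$. Since $2\max\{a,b\}=a+b+|a-b|$, subtracting the two equations gives
\begin{equation}\label{eq:tent}
X_{i0}=\xi_i,\qquad X_{i,j+1}=|X_{ij}+\eta_j|-\eta_j-u_i\theta^j.
\end{equation}
At $s$, with $H$ steps to go, the value of action 1 minus the value of action 2 is $\kappa\big(\sum_iX_{iN}-y\big)$.

Given $\varepsilon$, let $\sigma_{ij}=\varepsilon_{ij}\varepsilon_{i,j+1}$, and consider the conditions
\begin{equation}\label{eq:signs}
\sigma_{ij}(X_{ij}+\eta_j)>0,\qquad 1\le i\le k,\quad 0\le j<N.
\end{equation}
First take $\eta=0$, $\theta=1/2$, and $u_i=1$. Define $X_{iN}=0$ and, going backwards, $X_{ij}=\sigma_{ij}(X_{i,j+1}+2^{-j})$. By induction $|X_{i,j+1}|<2^{-j}$, so $X_{ij}$ has sign $\sigma_{ij}$. These numbers therefore satisfy \eqref{eq:tent} and \eqref{eq:signs}, with $\xi_i=X_{i0}$. The inequalities are strict and there are finitely many sign arrays. Hence there is a rational $\eta>0$ such that, for every $\varepsilon$, conditions \eqref{eq:signs} hold on some open box $W_\varepsilon$.

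On this box, multiplying \eqref{eq:tent} by $\varepsilon_{i,j+1}$ gives
\[
\varepsilon_{i,j+1}X_{i,j+1}=\varepsilon_{ij}X_{ij}+(\varepsilon_{ij}-\varepsilon_{i,j+1})\eta_j-\varepsilon_{i,j+1}u_i\theta^j.
\]
Summing over $j$ and $i$ yields $\sum_iX_{iN}=g_\varepsilon(w)$, with $C_\varepsilon=\sum_{i,j}(\varepsilon_{ij}-\varepsilon_{i,j+1})\eta_j$. As $g_\varepsilon$ is not the zero polynomial, the box can be shrunk to avoid its zeros.
\end{proof}

\section{Running time of arbitrary algorithms}
\label{sec:running}

\subsection{Model of computation}
\label{sec:model}

Once the states, the actions, the possible transitions, and the criterion are fixed, a deterministic algorithm is a \emph{computation tree} that takes the data as input. Each leaf is labeled by an action. An operand is a datum, an arbitrary real constant, or a result obtained earlier on the same path. Each internal node does one of the following:
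\begin{enumerate}[(1)]
\item it applies $+$, $-$, $\times$, or $/$ to two operands;
\item it branches three ways on the sign of an operand;
\item it \emph{rounds}, that is, it branches on the integer part of an operand, with one child for each integer.
\end{enumerate}
A division by zero ends the run with a wrong answer. A randomized algorithm is a probability distribution on countably many trees. It \emph{uses $T$ operations} if every path of each tree has at most $T$ internal nodes. It is \emph{correct} on an MDP if it returns an optimal first action with probability at least $2/3$.

The trees need not be computable, and different branches may use unrelated constants. Thus any computation that depends only on $n$, $H$, $\beta$, random bits, outcomes of comparisons, and integers obtained by rounding is free.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds for all $\beta\in(0,1]$, $n\ge5$, and $H\ge2$. Suppose that a randomized algorithm uses $T$ operations and is correct, for horizon $H$, on all MDPs with $n$ states, at most two actions per state, and at most $4n$ nonzero transition probabilities. Then
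\begin{enumerate}[(a)]
\item $T\ge c\,nH$ if the algorithm does not round;
\item $T\ge c\,nH/\log(nH)$ in all cases.
\end{enumerate}
The hypothesis may be restricted to regular MDPs if $\beta<1$, and also to rational data if $\beta$ is rational.
\end{theorem}

Value iteration solves these problems with $O(nH)$ operations, so (a) is tight. Together with Section~\ref{sec:criterion}, the theorem gives the following separation.

\begin{corollary}
For each fixed rational $\beta\in(0,1)$, an optimal first action in a regular MDP can be found in polynomial time, but not with a number of operations polynomial in $n$, $m$, and $\log H$.
\end{corollary}

Both parts of the theorem start from the same observation. Suppose that the data are polynomials in parameters $(w,y)$. Represent each operand of a tree as a formal fraction $P/Q$ of polynomials in $(w,y)$. Data and constants have $Q=1$, and results are formed by the usual rules for fractions, without cancellation. One operation on fractions takes at most four additions, subtractions, and multiplications of polynomials. It at most doubles the largest degree present, whether this is the total degree or the degree in one variable.

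To an arithmetic node attach the polynomials $P$ and $Q$ of its result, and to a branching node those of its operand. To a rounding node attach also $P-\ell Q$ for every integer $\ell$. The attached polynomials that are not identically zero are the \emph{test polynomials} of the tree. There are countably many of them. Whether a run follows a given path is determined by the signs of finitely many attached polynomials. Consequently,
\begin{equation}\label{eq:local}
\text{the answer of a tree is constant near any point at which no test polynomial vanishes.}
\end{equation}
Let $g$ be a real-analytic function on an open box $W$. We say that a tree \emph{detects} $g$ if it has a test polynomial $F$ with $F(w,g(w))=0$ for all $w\in W$.

\begin{lemma}\label{lem:wall}
Suppose that at all rational points $(w,y)$ of an open set containing the graph of $g$, an algorithm returns, with probability at least $2/3$, action $1$ if $y<g(w)$ and action $2$ if $y>g(w)$. Then its tree detects $g$ with probability at least $1/3$.
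\end{lemma}

\begin{proof}
Consider all test polynomials $F$ of all trees that do not detect $g$. Each function $F(w,g(w))$ is analytic and not identically zero on $W$, so its zero set has measure zero. There are countably many such functions, so there is $w^0\in W$ at which none of them vanishes.

Choose rational points $z_j^+$ above the graph and $z_j^-$ below it that converge to $(w^0,g(w^0))$. For large $j$, the answers at $z_j^+$ and $z_j^-$ differ with probability at least $1/3$. By \eqref{eq:local}, each tree that does not detect $g$ gives equal answers at these two points for all large $j$. By dominated convergence, the contribution of such trees to the probability of different answers tends to zero.
\end{proof}

For the rest of this section, take the example with $k=\lfloor(n-2)/3\rfloor$ and $N=H-1$, and add at most two isolated absorbing states so that it has $n$ states. Then $kN\ge nH/14$. The graph of $g_\varepsilon$ over $W_\varepsilon$ lies in the open set $\{w\in W_\varepsilon,\ y\ne0\}$. There the MDP is regular if $\beta<1$, and rational parameters give rational data if $\beta$ is rational. So, under any version of the hypothesis of Theorem~\ref{thm:main}, Lemmas~\ref{lem:example} and~\ref{lem:wall} show that
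\begin{equation}\label{eq:detect}
\text{each of the $2^{kN}$ polynomials $g_\varepsilon$ is detected with probability at least $1/3$.}
\end{equation}
Since $g_\varepsilon$ is a polynomial, an identity $F(w,g_\varepsilon(w))=0$ on $W_\varepsilon$ holds for all $w$, and it implies that $y-g_\varepsilon(w)$ divides $F$.

\subsection{Algorithms without rounding}
\label{sec:without}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
A tree has at most $(3^T-1)/2$ internal nodes, and hence fewer than $3^T$ test polynomials. Each has degree at most $2^T$ in $y$, so it has at most $2^T$ distinct factors of the form $y-g(w)$. By \eqref{eq:g}, the polynomials $g_\varepsilon$ are distinct. A tree therefore detects at most $6^T$ of them. Taking expectations and using \eqref{eq:detect} gives $6^T\ge2^{kN}/3$, so $T\ge(kN-2)/3$. Since also $T\ge1$, the claim follows.
\end{proof}

\begin{remark}
For five states, data with $O(H)$ bits suffice. Let $\beta$ be rational, and take $k=1$, $u_1=1$, $\theta=1/2$, and $y=2^{-N}$. If $\eta=0$, then by \eqref{eq:tent} the numbers $Y_j=2^{j-1}X_{1j}$ satisfy $Y_{j+1}=2|Y_j|-1$. Hence $X_{1N}=(-1)^\ell2^{1-N}$ at $\xi_1=-2+\ell\,2^{2-N}$, for $\ell=0,\dots,2^N$. Taking $\eta=(\beta/8)^N$ changes $X_{1N}$ by at most $2\sum_{j<N}\eta_j<2^{-N}$, so the optimal first action alternates with $\ell$. As polynomials in $\xi_1$, the test polynomials of a tree without rounding have at most $6^T$ roots in total. By \eqref{eq:local}, its answer changes between at most $2\cdot6^T$ pairs of consecutive points. Thus $2\cdot6^T\ge2^N/3$, and the number of operations is at least linear in the bit length of the data.
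\end{remark}

\begin{remark}\label{rem:pairs}
Part (a) also holds if each datum is supplied as an integer numerator and denominator, not necessarily in lowest terms. Supply all data over a common denominator $b$. The attached polynomials now depend on $(w,y,b)$; take their leading coefficients in $b$ as the test polynomials. Near a point where none of these vanishes, the answer is the same for all sufficiently large $b$. The proof of Lemma~\ref{lem:wall} then applies with $b$ tending to infinity along with $j$. The bounds on the number and degrees of the test polynomials are unchanged.
\end{remark}

\subsection{Algorithms with rounding}
\label{sec:with}

A tree that rounds has infinitely many nodes, so the preceding count fails. We show instead that a single path that detects $g_\varepsilon$ must be long for some $\varepsilon$. There are two difficulties: the path may use arbitrary real constants, and $y-g_\varepsilon$ may divide its test polynomial with exponentially large multiplicity.

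We use Warren's theorem \cite{warren}: if $M\ge K$, then $M$ real polynomials of degree at most $D\ge1$ in $K$ variables realize at most $(4eDM/K)^K$ sign vectors in $\{-1,1\}^M$. The weaker bound $(4eDM)^K$ then holds for all $M,K\ge1$.

Fix $M$ distinct nonconstant monomials in $w\in\R^\nu$. Call $\tau\in\{-1,1\}^M$ \emph{$S$-easy} if there are polynomials $g(w)$ and $F(w,y)\not\equiv0$ such that
\begin{itemize}
\item $g$ has degree at most $N$, and its coefficients at the fixed monomials form the vector $\tau$;
\item $F(w,g(w))\equiv0$;
\item $F$ can be computed from $w$, $y$, and real constants with $S$ additions, subtractions, and multiplications.
\end{itemize}

\begin{lemma}\label{lem:count}
If $S\ge\nu$, then at most $(77SNM)^{6S}$ vectors are $S$-easy.
\end{lemma}

\begin{proof}
The \emph{skeleton} of a program records the operation and the operands at each step, but not the values of the constants. There are at most $(3(S+\nu+2)^2)^S\le(48S^2)^S$ skeletons. Let $\tau$, $g$, and $F$ be as above. We show that $\tau$ is a sign vector of $M$ polynomials of degree at most $7SN$, in at most $4S$ variables, that depend only on the skeleton of the program for $F$.

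\emph{Step 1: a nearby level set of $F$.} Write $F=(y-g(w))^\mu R(w,y)$, where $\mu\ge1$ and $R(w,g(w))\not\equiv0$. Choose $w^0$ such that $R(w^0,y^0)\ne0$ for $y^0=g(w^0)$. Near $(w^0,y^0)$ we have $F=\pm G^\mu$, where $G=(y-g(w))|R|^{1/\mu}$ is analytic and $\partial G/\partial y\neq0$. By the implicit function theorem, the equation $G(w,y)=G(w^0,y^0+\delta)$ has a unique local solution $y=\varphi(w,\delta)$. It is analytic near $(w^0,0)$, and
\[
\varphi(w,0)=g(w),\qquad\varphi(w^0,\delta)=y^0+\delta.
\]
Let $g^\delta$ be the Taylor polynomial of order $N$ of $\varphi(\cdot,\delta)$ at $w^0$. Its coefficients are continuous in $\delta$, and $g^0=g$. Fix $\delta\ne0$ so small that the coefficients of $g^\delta$ at the fixed monomials have sign vector $\tau$. At the point $z^0=(w^0,y^0+\delta)$ we have $G\ne0$, and hence
\[
\frac{\partial F}{\partial y}(z^0)=\pm\mu\,G(z^0)^{\mu-1}\,\frac{\partial G}{\partial y}(z^0)\ne0.
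\]
Let $\lambda$ be the reciprocal of this derivative. Note that $F(w,\varphi(w,\delta))=F(z^0)$ for $w$ near $w^0$.

\emph{Step 2: the expansion of $F$ at $z^0$.} For each polynomial $f$ that occurs in the program, let $\bar f(\omega,\zeta)=f(z^0+(\omega,\zeta))-f(z^0)$. If $f$ is a constant then $\bar f=0$, and if $f$ is a variable then so is $\bar f$. Moreover,
\[
\overline{f_1\pm f_2}=\bar f_1\pm\bar f_2,\qquad
\overline{f_1f_2}=f_2(z^0)\bar f_1+f_1(z^0)\bar f_2+\bar f_1\bar f_2.
\]
Regard the two numbers $f_1(z^0)$ and $f_2(z^0)$ at each multiplication as independent parameters. There are at most $2S$ of them. The coefficients of each $\bar f$ are polynomials in these parameters, determined by the skeleton. No $\bar f$ has a constant term. By induction on $j$, in the result of step $j$ the coefficient of a monomial of degree $\ell\ge1$ therefore has degree at most $j\ell$ in the parameters.

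\emph{Step 3: the expansion of the level set.} Write $\bar F=\zeta/\lambda+E(\omega,\zeta)$. Then $E$ contains only monomials $\omega^\alpha\zeta^q$ with $|\alpha|\ge1$ or $q\ge2$. Regard $\lambda$ as one more parameter. By Step~2, the coefficient of $\omega^\alpha\zeta^q$ in $\lambda E$ has degree at most $(S+1)(|\alpha|+q)$ in the parameters. The series $\psi(\omega)=\varphi(w^0+\omega,\delta)-y^0-\delta$ has no constant term, and satisfies
\begin{equation}\label{eq:psi}
\psi(\omega)=-\lambda E(\omega,\psi(\omega)).
\end{equation}
Let $\psi_\ell$ be its homogeneous part of degree $\ell$. We claim that the coefficients of $\psi_\ell$ are polynomials in the parameters, determined by the skeleton, of degree at most $(S+1)(3\ell-2)$.

Indeed, by \eqref{eq:psi}, $\psi_\ell$ is a sum of products $\omega^\alpha\psi_{\ell_1}\cdots\psi_{\ell_q}$ with $|\alpha|+\ell_1+\dots+\ell_q=\ell$, each multiplied by the coefficient of $\omega^\alpha\zeta^q$ in $-\lambda E$. Since $|\alpha|\ge1$ or $q\ge2$, all $\ell_i$ are smaller than $\ell$, and $2|\alpha|+q\ge2$. By induction, the degree of such a term in the parameters is at most
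\[
(S+1)\Big(|\alpha|+q+\sum_{i=1}^q(3\ell_i-2)\Big)=(S+1)(3\ell-2|\alpha|-q)\le(S+1)(3\ell-2),
\]
as claimed.

\emph{Step 4: counting.} Up to an additive constant, $g^\delta(w)=\sum_{\ell=1}^N\psi_\ell(w-w^0)$. Add the coordinates of $w^0$ to the parameters, which makes at most $2S+1+\nu\le4S$ in all. The coefficients of $g^\delta$ at the fixed monomials are then polynomials in the parameters, determined by the skeleton, of degree at most $(S+1)(3N-2)+N\le7SN$. By Step~1, $\tau$ is one of their sign vectors. Warren's theorem allows at most $(28eSNM)^{4S}\le(77SNM)^{4S}$ sign vectors for each skeleton. Multiplying by the number of skeletons gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\nu=2k+1$ and the $M=kN$ monomials $\xi_i$ and $u_i\theta^j$, where $1\le i\le k$ and $0\le j\le N-2$. The polynomials $g_\varepsilon$ have degree $N$, and their coefficients at these monomials run through all of $\{-1,1\}^M$. By \eqref{eq:detect}, each $y-g_\varepsilon$ divides a test polynomial of some tree.

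Such a test polynomial involves every $u_i$. It is formed from at most $2T$ data, each of which involves at most one $u_i$. Hence $k\le2T$. It can be computed from $(w,y)$ with $4T+O(k)$ additions, subtractions, and multiplications. So there is $S=O(T)$, with $S\ge\nu$, such that every vector in $\{-1,1\}^M$ is $S$-easy. Lemma~\ref{lem:count} gives
\[
M\le6S\log_2(77SNM).
\]
Either $S\ge M$, or this inequality yields $S\ge M/(6\log_2(77M^3))$. Since $nH/14\le M\le nH$, in both cases $T=\Omega(nH/\log(nH))$.
\end{proof}

The theorem has two limitations. It matches the cost of value iteration for sparse MDPs, and we do not claim that value iteration is optimal for dense ones. Also, part (b) treats each datum as one number, and it does not cover algorithms that both round and receive numerators and denominators separately.

\section{General discounting}
\label{sec:general}

\subsection{Infinite-horizon criterion}

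Fix positive numbers $d_0,d_1,\dots$ with a finite sum. The objective is now to maximize $\E\sum_{t=0}^\infty d_t\,r(x_t,a_t)$ over policies that may depend on time, and we again ask for an optimal first action. The \emph{one-step discount factors} are $\rho_t=d_{t+1}/d_t$. The standard criterion has $d_t=\beta^t$, and sums of geometric sequences give weighted discounted criteria \cite{fs}. The sequence is not part of the input, and an algorithm may use any constants that depend on it.

\subsection{Running time}

\begin{theorem}\label{thm:general}
The following statements are equivalent.
\begin{enumerate}[(i)]
\item The sequence $\rho_t$ is eventually periodic.
\item A deterministic algorithm without rounding finds an optimal first action in every MDP with a number of operations polynomial in $n$ and $m$.
\item For some finite $T$, a randomized algorithm with rounding uses $T$ operations and is correct on all MDPs with five states, seven actions, and rational data.
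\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that (i) holds. Then there are $t_0,q\ge1$ and $\gamma\in(0,1)$ such that $d_{t+q}=\gamma d_t$ for $t\ge t_0$. Choose a rational $\beta\in(0,1)$ with $\beta^q\ge\gamma$. Add to the state a phase $j\in\{0,\dots,q-1\}$ that advances cyclically, and multiply the rewards in phase $j$ by $d_{t_0+j}/\beta^j$. At the end of each cycle, move the process with probability $1-\gamma/\beta^q$ to an absorbing state with zero reward. The $\beta$-discounted value of this MDP in phase $0$ is the optimal reward of the original problem from time $t_0$ onward. By Ye's theorem \cite{ye}, policy iteration computes it with polynomially many operations. A further $t_0$ steps of backward induction give (ii). Clearly (ii) implies (iii).

Suppose that (iii) holds, and normalize so that $d_0=1$. Consider the following MDP with states $s,1,2,3,o$, where $o$ is absorbing and all rewards not mentioned are zero.
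\begin{itemize}
\item At $s$, action 1 leads to state 1, and action 2 earns $y$ and leads to $o$.
\item From state 1 the process moves to state 2 with probability $1-\theta$, and otherwise stays.
\item At state 2, one action earns $\alpha$ and leads to $o$, and the other leads to state 3.
\item At state 3 the process earns 1 and moves to $o$.
\end{itemize}
At $s$, action 2 has value $y$, and action 1 has value
\[
G_\alpha(\theta)=(1-\theta)\sum_{t\ge2}d_t\max\{\alpha,\rho_t\}\,\theta^{t-2},
\]
which is analytic for $|\theta|<1$. Apply Lemma~\ref{lem:wall} with $w=\theta$ and a fixed rational $\alpha$. It gives a nonzero polynomial $F_\alpha$ of degree at most $2^T$ with $F_\alpha(\theta,G_\alpha(\theta))\equiv0$.

We first show that $\rho_t$ takes finitely many values. For rational $\alpha$ and $\delta>0$, let
\[
f=G_{\alpha-\delta}-2G_\alpha+G_{\alpha+\delta}
=(1-\theta)\sum_{t\ge2}d_t\max\{\delta-|\alpha-\rho_t|,\,0\}\,\theta^{t-2}.
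\]
Taking resultants shows that $f$ satisfies a nontrivial equation $\sum_jP_j(\theta)f^j=0$, where the $P_j$ are polynomials of degree at most a number $D$ that depends only on $T$. If $f\ne0$, we may divide by a power of $f$ and assume that $P_0\ne0$. Then $f$ divides $P_0$ in the ring of power series, so it vanishes at $\theta=0$ to order at most $D$. If some $\rho_t$ with $t>D+2$ differed from all of $\rho_2,\dots,\rho_{D+2}$, we could choose $(\alpha-\delta,\alpha+\delta)$ to contain $\rho_t$ and none of them. Then $f$ would be nonzero and would vanish to order greater than $D$. So there is no such $t$.

Next, the series $\sum_td_t\theta^t$ is algebraic, because $G_0=(1-\theta)\sum_{t\ge2}d_{t+1}\theta^{t-2}$ is. The coefficients of an algebraic power series satisfy a linear recurrence with polynomial coefficients \cite[Theorem~6.4.6 and Proposition~6.4.3]{stanley}. Thus there are polynomials $Q_0,\dots,Q_L$, not all zero, such that
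\[
\sum_{j=0}^LQ_j(t)\,\frac{d_{t+j}}{d_t}=0,\qquad t=0,1,\dots.
\]
The vector $(d_{t+j}/d_t)_{j=0}^L$ takes finitely many values, since $\rho_t$ does. If a value $(b_j)$ is taken infinitely often, then $\sum_jb_jQ_j$ is the zero polynomial. Choose a power of $t$ whose coefficients $c_j$ in the $Q_j$ are not all zero. It follows that $\sum_jc_jd_{t+j}=0$ for all large $t$.

Let $\ell$ be the largest index with $c_\ell\ne0$. Then $\ell\ge1$, because $d_t>0$. Dividing by $d_{t+\ell-1}$ expresses $\rho_{t+\ell-1}$ as a fixed function of the preceding $\ell-1$ one-step discount factors. A sequence that takes finitely many values and obeys such a rule is eventually periodic. This proves (i).
\end{proof}

Only the degrees of the test polynomials were used, so Remark~\ref{rem:pairs} applies here as well. The next corollary requires no regularity assumption, and its input contains no horizon.

\begin{corollary}
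Let $d_t=\beta^t+\gamma^t$, where $0<\gamma<\beta<1$ are fixed rational numbers. An optimal first action can be found in polynomial time, but not with a number of operations bounded by any function of $n$ and $m$.
\end{corollary}

\begin{proof}
The sequence $\rho_t$ is strictly increasing, so the second claim follows from Theorem~\ref{thm:general}.

For the first we use the method of Feinberg and Shwartz \cite{fs}. Let $v$ be the $\beta$-discounted value function. Let $v'$ be the $\gamma$-discounted value function when only actions of zero deficiency with respect to $v$ are allowed. Both can be computed by linear programming. Let $\Delta\ge2^{-\mathrm{poly}(B)}$ be a lower bound on the positive deficiencies, and set $J_t=\beta^tv+\gamma^tv'$. Consider
\[
d_t\,r(x,a)+\sum_{x'}p(x'|x,a)J_{t+1}(x')-J_t(x).
\]
Its maximum over the actions of zero deficiency is $0$. For any other action it is at most $-\beta^t\Delta+2\gamma^t\max|r|/(1-\gamma)$, which is negative for all $t\ge t_0$, where $t_0=\mathrm{poly}(B)$. So $J_t$ satisfies the optimality equations for $t\ge t_0$. Since $J_t\to0$, it is the optimal reward from time $t$ onward for these $t$. Backward induction from time $t_0$ now finds an optimal first action, using numbers of polynomial length.
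\end{proof}

\end{document}
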